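\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\La}{\Lambda}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\harm}{\mathsf{H}}
\newcommand{\Cco}{C_{\mathrm{co}}}
\newcommand{\Cfi}{C_{\mathrm{fi}}}

\begin{document}

\title{Informed Fingerprinting and Group Testing: Almost Exact Recovery at the Joint Capacity in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the non-adaptive search for $c$ defectives (or colluders) among $n$ items, where each outcome is drawn from a known memoryless channel whose input is the number of defectives in the pool. Simple decoders are fast but generally miss the joint capacity, while exhaustive joint decoders take time of order $n^c$. We show that a suitable encoder removes this trade-off.

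Let $c\le n^\alpha$ with $\alpha<1$ fixed, and let $C$ be the largest mutual information between a binomial tally and the outcome. The channel may depend on $n$ and $c$ and need not be monotone. We only require polynomially many outputs and an inverse polynomial lower bound on $C$. We give a randomized encoder with $(1+o(1))\,c\ln(n/c)/C$ tests and a polynomial-time decoder that misclassifies $o(c)$ items with high probability. No non-adaptive scheme does this with a smaller leading constant.

Recovery is exact when $c\le\exp((\ln n)^{1/25})$ or $C\ge(\ln n)^{1/30}$.
\end{abstract}

\section{Introduction}

\subsection{Fingerprinting and group testing}

\IEEEPARstart{A}{distributor} who marks copies of some content wants to learn from a pirate copy which users produced it. A laboratory that tests pooled samples wants to learn from the results which samples are defective. In both cases a small set is hidden in a large one, and each observation depends on how many members of the hidden set were assigned the symbol $1$.

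Laarhoven~\cite{laa} treated the two problems together, for an arbitrary known channel. He showed that log-likelihood scores for single users achieve the simple capacity, and proposed scores for $c$-tuples to reach the larger joint capacity. The two capacities differ by a factor $1/\ln2$ in classical group testing and by a factor $\pi\ln2$ for majority voting. Scoring all $c$-tuples is infeasible for large $c$, so it is natural to ask which channels allow a fast decoder at the joint capacity. We show that essentially all of them do.

\subsection{Model}

We use the language of group testing. Items, defectives and tests correspond to users, colluders and code positions. There are $n$ items and an unknown set $\cC$ of defectives, whose size $c$ is known.

\subsubsection{Encoder}
The encoder chooses $\ell$ pools at random, before any outcome is seen. Its random choices are available to the decoder. We do not require the code words of different items to be independent, as they are in bias-based schemes~\cite{tardos}.

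\subsubsection{Channel}
The \emph{tally} of a pool is the number of defectives in it. A pool with tally $z$ gives an outcome $Y\sim W_z$ in a finite set $\mathcal Y$, independently of the other tests. The encoder and decoder know $W$. For $\mathcal Y=\{0,1\}$ this is the informed setting of~\cite{laa}, with $\theta_z=W_z(1)$. Measuring information in nats, we put
\begin{align}
C=\max_{0\le p\le1}I(Z;Y),\qquad Z\sim\Bin(c,p), \label{eq:C}
\end{align}
so that $C/c$ is the joint capacity of~\cite{laa,laacap}.

\subsubsection{Decoder}
The decoder, which may be randomized, outputs a set $\cC'$. Recovery is \emph{almost exact} if $|\cC'\triangle\cC|=o(c)$, and \emph{exact} if $\cC'=\cC$. In both cases this must hold with probability $1-o(1)$ as $n\to\infty$, for every $\cC$. Running time counts arithmetic operations.

\subsection{Related work}

Mutual information formulas for the number of tests go back to Malyutov~\cite{malyutov}. See~\cite{sclimits,survey} for growing $c$, and~\cite{laa,scsep} for simple decoders. Meerwald and Furon~\cite{meerwald} studied practical fingerprinting decoders that use caught users as side information.

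Fast decoders with optimal constants are known for particular channels, through spatial coupling. Coja-Oghlan et al.\ obtained them for classical group testing~\cite{optimal} and, for almost exact recovery, for the classical test followed by fixed binary noise~\cite{noisy}. For noiseless threshold tests, an efficient scheme matching the constant-column design appears in~\cite{threshold}. For tests that report the tally itself, the scheme of~\cite{pooled} is within a constant factor of optimal. Cheng, Jaggi and Zhou~\cite{cjz} considered all monotone binary channels and showed that a simple decoder is order-optimal for many of them. We know of no published efficient scheme with the optimal constant for general channels.

Several of our ingredients are borrowed. Splitting identities into parts and decoding them along diagonals comes from multiple-access and multi-antenna coding~\cite{grant,foschini}. Lemma~\ref{lem:area} is an area theorem in the sense of~\cite{exit}. Label trees were used for group testing in~\cite{cn,ps}, and reused reference pools in~\cite{chan}. Successive decoding that tolerates a few errors was analyzed for the Gaussian channel in~\cite{jb}.

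\subsection{Contributions and outline}

\begin{theorem}\label{thm:main}
Fix $\alpha<1$ and $a>0$. Let $1\le c\le n^\alpha$, and let $W$ be any channel with $|\mathcal Y|\le n^a$ and $C\ge n^{-a}$. There is a non-adaptive encoder with
\begin{align}
\ell=(1+o(1))\,\frac{c\ln(n/c)}{C}
\end{align}
tests and a decoder running in time $n^{O(1)}$ that achieve almost exact recovery. Recovery is exact if $c\le\exp((\ln n)^{1/25})$ or $C\ge(\ln n)^{1/30}$. All estimates are uniform in $c$ and $W$.
\end{theorem}

This length is optimal, by Proposition~\ref{prop:lower}. Table~\ref{tab:main} lists some special cases.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{Asymptotic lengths for $c\to\infty$, $c\le\exp((\ln n)^{1/25})$. The values of the capacities are taken from \cite{laa,laacap}.}
\label{tab:main}
\centering
\begin{tabular}{lll}\toprule
Channel & Simple decoder & Theorem~\ref{thm:main}\\\midrule
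all-$1$ (classical model) & $c\ln n/(\ln2)^2$ & $c\log_2n$\\
majority voting & $\pi c\ln n$ & $c\log_2n$\\
minority voting & $c\ln n/(\ln2)^2$ & $c\log_2n$\\
coin-flip & $4c\ln n/(\ln2)^2$ & $c\log_{5/4}n$\\\bottomrule
\end{tabular}
\end{table}

We fill each pool in small steps. A simple decoder that knows the tally of the earlier steps extracts some information from the next step, and these amounts add up to nearly $C$. There are three obstacles to using this for a general channel.

First, an optimal pool may contain half of the population, so it cannot be confined to a short window as in spatial coupling. We let the early steps select nodes of a tree of labels, and use a window only for the late steps. Second, the decoder initially knows nothing, and the first steps may carry no information. We start it with pools that share their early steps. Third, the decoder makes errors, and one error can ruin a sensitive channel. Some errors cannot be detected at all: under parity, two defectives in the same node look like none. We prove that the errors can always be corrected modulo an integer $d$ whose small multiples barely affect the channel.

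Section~\ref{sec:pre} contains the lower bound and basic estimates. Section~\ref{sec:simple} analyzes one step, and Section~\ref{sec:enc} describes the encoder and the start of the decoder. Section~\ref{sec:corr} treats error correction, and Section~\ref{sec:scheme} proves Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:pre}

\subsection{The lower bound}

The following standard argument is included for completeness.

\begin{proposition}\label{prop:lower}
For $c\le n^\alpha$, non-adaptive almost exact recovery requires $\ell\ge(1-o(1))\,c\ln(n/c)/C$.
\end{proposition}

\begin{IEEEproof}
Let $\cC$ be uniform. Fano's inequality gives $H(\cC|\cC')=o(c\ln n)$, so the outcomes must carry $(1-o(1))c\ln(n/c)$ nats about $\cC$. Given the pools, they carry at most $\sum_iI(Z_i;Y_i)$. For a pool of size $m=np$, the ratio of $\pr(Z_i=z)$ to $\pr(\Bin(c,p)=z)$ equals
\begin{align*}
\pr(\Bin(n-c,p)=m-z)\,/\,\pr(\Bin(n,p)=m).
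\end{align*}
This is at most $1+o(1)$ uniformly, by the Poisson limit if $\min(m,n-m)$ is bounded and by the local central limit theorem otherwise. Since $I(Z_i;Y_i)\le\E\KL(W_{Z_i}\|Q)$ for every law $Q$, each term is at most $(1+o(1))C$.
\end{IEEEproof}

\subsection{Conventions}

Fix $\eps\in(0,1/100)$. We prove Theorem~\ref{thm:main} with $1+9\eps$ in place of $1+o(1)$ and a running time exponent independent of $\eps$. Letting $\eps\to0$ slowly then gives the theorem. Put
\begin{align}
\La_0=\ln n,\qquad\La_k=\exp(\La_0^{k/100})\quad(1\le k\le5).
\end{align}
Each $\La_k$ exceeds every fixed power of $\La_{k-1}$. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$, and an event holds \emph{with overwhelming probability} (w.o.p.) if it fails with negligible probability. We write $x\lesssim_ky$ if $x\le\La_k^{O(1)}y$ up to a negligible term, and $\lesssim$ for $\lesssim_0$. Since $C\ge n^{-a}$, negligible terms can be dropped throughout.

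Let $p$ attain~\eqref{eq:C}, and let $Q$ be the corresponding law of $Y$. Complementing all pools replaces $W_z$ by $W_{c-z}$, so we may assume $p\le1/2$. Put
\begin{align*}
\sigma=\max(1,\sqrt{cp}),\qquad J_k=\{z\in\mathbb Z:|z-cp|\le\La_0^k\sigma\}.
\end{align*}
We set $W_z=W_0$ for $z<0$ and $W_z=W_c$ for $z>c$.

A Poisson variable, or a sum of independent Bernoulli variables, with variance $v$ has a unimodal law with point masses $O(1/\sqrt{\max(1,v)})$. Shifting it by one therefore changes its law by at most this order in $\ell^1$. Also, if $\pi$ is uniform on $[\pi_1,\pi_2]$, then $\pr(\Bin(m,\pi)=z)$ equals
\begin{align}
\frac{\pr(\Bin(m+1,\pi_2)>z)-\pr(\Bin(m+1,\pi_1)>z)}{(m+1)(\pi_2-\pi_1)}. \label{eq:beta}
\end{align}

\subsection{Hellinger distances}

Let $H^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. This is jointly convex and at most $\KL(P\|P')$. Writing $Pf$ for the mean of $f$ under $P$, the Cauchy--Schwarz inequality gives
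\begin{align}
\begin{split}
|P'f-Pf|&\le2H\sqrt{Pf^2}+H^2\|f\|_\infty,\\
P'f^2&\le2Pf^2+2H^2\|f\|_\infty^2.
\end{split}\label{eq:hel}
\end{align}
If $P\le AP'$, then $\KL(P\|P')\le(2+\ln A)H^2$. For any random tally $Z$ we can apply this with $A=1/\pr(Z=z)$, discarding values of probability below $\exp(-\La_0^2)$. With $Z'$ an independent copy of $Z$, this gives
\begin{align}
I(Z;Y)\lesssim\E H^2(W_Z,W_{Z'}). \label{eq:IH}
\end{align}

The next lemma lets us measure all errors relative to $C$, even when $C$ is tiny. Put $h(z)=H^2(W_z,Q)$.

\begin{lemma}\label{lem:bulk}
For each fixed $k$, $\sum_{z\in J_k}h(z)\lesssim\sigma C$.
\end{lemma}

\begin{IEEEproof}
Let $Q_{p'}$ be the law of $Y$ at bias $p'$. By~\eqref{eq:C}, $\E_{p'}H^2(W_Z,Q_{p'})\le C$. If two binomial laws are within total variation $1/2$, averaging the triangle inequality over their common part gives $H^2(Q_{p'},Q_{p''})\le8C$.

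Write biases as $\sin^2\vartheta$. The Bhattacharyya coefficient of two binomials is $\cos^c(\vartheta'-\vartheta'')$, so the above applies when $|\vartheta'-\vartheta''|\le1/(2\sqrt c)$. Moreover
\begin{align*}
|\sin(\vartheta'-\vartheta)|\le\min\bigl(|p'-p|/\sqrt p,\ \sqrt{|p'-p|}\bigr).
\end{align*}
So every $p'$ with $|p'-p|\le\La_0^{k+1}\sigma/c$ is reached from $p$ in $\lesssim1$ such moves, and $\E_{p'}h(Z)\lesssim C$.

Now average uniformly over these $p'\in[0,1]$. By~\eqref{eq:beta} and Chebyshev's inequality, each $z\in J_k\cap[0,c]$ receives mass $\gtrsim1/\sigma$. Finally, $J_k$ leaves $[0,c]$ only if $\sigma\lesssim1$, and then the extra terms cost a factor $\lesssim1$.
\end{IEEEproof}

The effect of misjudging the tally by $\delta$ is measured by
\begin{align}
\harm(\delta)=\avg_{z\in J_4}H^2(W_z,W_{z-\delta}).
\end{align}
Lemma~\ref{lem:bulk} gives $\harm(\delta)\lesssim C$ for $|\delta|\lesssim\sigma$. We call $\delta$ \emph{harmless} if $\harm(\delta)\le C/\sqrt{\La_2}$.

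\section{Simple decoding with side information}\label{sec:simple}

\subsection{Splitting a test into steps}

In an \emph{ideal test} the defectives have independent uniform times $U_j\in[0,1]$. Put $K(u)=\#\{j:U_j\le u\}$ and $Z=K(p)$. For $u<p$, let $V_k$ be the law of $Y$ given $K(u)=k$. Under this condition $Z-k\sim\Bin(c-k,r)$, where $r=(p-u)/(1-u)$. Define
\begin{align}
\phi(u)=c\,\E\bigl[\KL(V_{K(u)+1}\|V_{K(u)})\,\big|\,U_1>u\bigr].
\end{align}

\begin{lemma}\label{lem:area}
The function $\phi$ is nondecreasing, and $\int_0^u\phi=I(K(u);Y)$. Let $Z'$ be obtained by resampling the times larger than $u$ within $(u,1]$. If $u\ge p/2$ or $cp\le1$, then
\begin{align}
I(Z;Y|K(u))\lesssim\E\harm(Z-Z')\lesssim c(p-u)\,C. \label{eq:tail}
\end{align}
\end{lemma}

\begin{IEEEproof}
By the Markov property, the increment of $I(K(u);Y)$ is $I(K(u+du);Y|K(u))$. From state $k$ the count rises by one at rate $(c-k)/(1-u)$. So the increment is $\E[\frac{c-K}{1-u}\KL(V_{K+1}\|V_K)]\,du+o(du)$, and the expectation equals $\phi(u)$.

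Let $P_1$ and $P_0$ be the joint laws of $Y$ and the count of the other defectives at time $u$, with defective $1$ inside and outside the pool. Then $\phi(u)=c\KL(P_1\|rP_1+(1-r)P_0)$. As $u$ grows, $r$ falls and the count becomes more informative. Monotonicity follows from convexity and data processing.

For~\eqref{eq:tail}, apply~\eqref{eq:IH} given $K(u)$. Then condition on the defectives that count in exactly one of $Z,Z'$, and on which one. This fixes $Z-Z'$. The other defectives count independently with a probability in $[u,1/2]$, so w.o.p.\ the point masses of $Z$ are $\lesssim1/\sigma$. This gives the first bound. The second follows from $\harm(0)=0$ and $\pr(Z\ne Z')\le2c(p-u)$.
\end{IEEEproof}

Taking $u=0$ in~\eqref{eq:tail} shows that $cp\ge1/\La_1$. Let $T=O(\La_0)$ be the largest integer with $cp(1-\eps)^T\ge1/\La_1$, and put
\begin{align}
p_t=p-p(1-\eps)^t\quad(0\le t\le T+1),\qquad p_{T+2}=p.
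\end{align}
\emph{Step} $t$ is the interval $(p_t,p_{t+1}]$. Steps $t\le T$ will be scored, and have \emph{value} $\iota_t=(p_{t+1}-p_t)\phi(p_t)$.

A step is \emph{coarse} if $c\le\La_4$ or $p-p_t\ge p/\La_3$, and \emph{fine} otherwise. The coarse steps are $0,\dots,w-1$, where $w=O(\La_0^{0.04})$. Let $\Cco$ and $\Cfi$ be the total values of the coarse and fine steps. By monotonicity $\iota_t\ge(1-\eps)\int_{p_{t-1}}^{p_t}\phi$, so~\eqref{eq:tail} at $u=p_T$ yields
\begin{align}
\Cco+\Cfi\ge(1-\eps-o(1))\,C. \label{eq:sum}
\end{align}
Monotonicity also gives
\begin{align}
\Cco\le I(K(p_w);Y),\qquad\Cfi\le I(Z;Y|K(p_w)). \label{eq:upper}
\end{align}

\subsection{Log-likelihood scores}

Fix $t\le T$, take $u=p_t$, and put $K=K(p_t)$ and $\lambda=\max(1,c(p-p_t))$. With $\rho=V_{k+1}(y)/V_k(y)$, let
\begin{align}
f(k,y)=(1-\eps)(\rho-1)\,\mathbf 1\bigl[|\rho-1|\le\La_1^2/\sqrt\lambda\bigr],
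\end{align}
and let $f=0$ where $\rho$ is undefined.

A candidate is \emph{free} if it has not joined the pool before step $t$. Suppose that it is selected at step $t$ with probability $q$, and let $x$ indicate this selection. Given an estimate $\hat K$ of $K$, a free candidate receives the score
\begin{align}
g=\ln\Bigl(1+\frac{x-q}{1-q}\,f(\hat K,Y)\Bigr), \label{eq:g}
\end{align}
and any other candidate receives $0$. We will always have either $q=\eps r$, as in the ideal test, or $q\le1/\La_2$. Since $\rho\le1/r$, in both cases $\exp(g)\ge\eps$.

Let $S$ be the sum of a candidate's scores over several tests. If its selections $x$ are independent of all other data used, each $\exp(g)$ has conditional mean one. However bad the estimates are, such a candidate satisfies
\begin{align}
\pr(S\ge\eta)\le\exp(-\eta). \label{eq:inn}
\end{align}
For defectives we put $s=\La_0^{-1/10}$ and $G=(1-\exp(-sg))/s$. Over independent tests, Markov's inequality gives
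\begin{align}
\pr(S<\eta)\le\exp\bigl(-s(\textstyle\sum\E G-\eta)\bigr). \label{eq:guilty}
\end{align}

\begin{lemma}\label{lem:ideal}
In an ideal test with $\hat K=K$, a defective has $\E G\ge(1-\eps-o(1))\,\iota_t/c$, up to a negligible term.
\end{lemma}

\begin{IEEEproof}
We have $\rho=\E[Z-k\,|\,k,y]/((c-k)r)$. Given that our defective is free, $c-K\ge c/\La_0^3$ w.o.p. For such $k$, Chernoff's and Markov's inequalities show that the cut-off in $f$ is active with negligible probability. Since $\rho\le n^{O(1)}$, we may ignore that event.

Given $(k,y)$, a free defective has $x=1$ with probability $q\rho$. If $f$ were $\rho-1$, then $\exp(g)$ would be the ratio of the posterior to the prior probability of $x$. The conditional mean of $G$ would then be at least $qF_s(\rho)$, where
\begin{align*}
F_s(\rho)=(\rho-\rho^{1-s})/s-\rho+1\ge0.
\end{align*}
We have $F_s(1)=F_s'(1)=0$ and $F_s''(\rho)=(1-s)\rho^{-1-s}$. Hence $F_s(\rho)\ge(1-o(1))(\rho\ln\rho-\rho+1)$ for $\rho\le1+\La_1^2$. As $G$ is concave in $f$ and vanishes at $f=0$, the factor $1-\eps$ in $f$ costs at most a factor $1-\eps$. Averaging over $(k,y)$ and using $(1-p_t)q=p_{t+1}-p_t$ finishes the proof.
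\end{IEEEproof}

\subsection{Stability of the scores}

Our tests will only be close to ideal. In this subsection $c>\La_4$.

Condition on a defective being free. Its \emph{view} consists of $q$, the probability $r'$ that it joins later if $x=0$, the estimate $\hat K$, and the tally $Z^-$ of the other defectives. The pair $(\hat K,Z^-)$ is required to be independent of its remaining selections. If $t=0$ we always take $\hat K=0$.

Call a random vector in $\mathbb Z^2$ \emph{smooth} if it is a sum of three independent vectors with the following property. For each of them, a unit shift of the second coordinate changes its law by $\lesssim_11/\sqrt\lambda$ in $\ell^1$, and for $t\ge1$ a unit shift of the first changes it by $\lesssim_11/\sigma$. A view is \emph{regular} if
\begin{align}
\hat K=K^\circ+\Delta_K,\qquad Z^-=\hat K+R^\circ+\Delta_R+\delta,
\end{align}
where $(K^\circ,R^\circ)$ is smooth and independent of $(\Delta_K,\Delta_R,\delta)$, and where w.o.p.\ $\delta$ is harmless and $\hat K-cp_t$, $Z^--cp$ and $\delta$ are $o(\La_0^4\sigma)$.

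Two regular views with the same smooth part are \emph{close} if their values of $r'$ differ by at most $1/\La_2$, their values of $q$ are equal or both at most $1/\La_2$, and their remainders can be coupled so that
\begin{align}
\frac{\E|\Delta_K-\Delta_K'|}{\sigma}+\frac{\E|\Delta_R-\Delta_R'|}{\sqrt\lambda}\le\frac1{\La_2}. \label{eq:close}
\end{align}

\begin{lemma}\label{lem:stable}
In a regular view, $\E f^2$ and $|\E G|/q$ are $\lesssim_1C/\lambda$. In close views, the values of $\E G/q$ differ by $\lesssim_1C/(\lambda\La_2^{1/4})$.
\end{lemma}

\begin{IEEEproof}
We may set all integrands to zero unless the estimate $k$ is within $\La_0^4\sigma$ of $cp_t$ and the tally $z$ lies in $J_4$. Put $\bar h(k)=\E[h(Z)|K=k]$, computed in the ideal test. The $c-k$ hidden bits of that test are independent, so
\begin{align*}
(c-k)\,r\KL(V_{k+1}\|V_k)\le I(Z;Y|K=k)\lesssim\bar h(k)
\end{align*}
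by~\eqref{eq:I H}\makeatletter\makeatother. Hence $V_kf^2\lesssim_1\bar h(k)/\lambda$. Also $V_kf$ is negligible and $\|f\|_\infty\lesssim_11/\sqrt\lambda$. Now~\eqref{eq:hel} gives
\begin{align}
|W_zf|\lesssim_1\frac{h(z)+\bar h(k)}{\sqrt\lambda},\quad W_zf^2\lesssim_1\frac{h(z)+\bar h(k)}{\lambda}. \label{eq:point}
\end{align}

Averaged over the first smooth summand, with everything else fixed, $h(z)+\bar h(k)$ is $\lesssim_1C$. Indeed, for $t\ge1$ the point masses of both $z$ and $k$ are $\lesssim_11/\sigma$. Lemma~\ref{lem:bulk} applies to $h$, and it also gives $\sum_k\bar h(k)\lesssim\sigma C$ because $\sum_k\pr(Z=z|K=k)\le1/(1-r)\le2$. For $t=0$ we have $\lambda=\sigma^2$ and $\bar h(0)\le C$.

Write $G=(x-q)f/(1-q)-D_x$, where $D_1=O(f^2)$ does not depend on $q$ and $D_0=O(q^2f^2)$. Then
\begin{align}
\E G/q={}&(1-r')\,\E[W_{Z^-+1}f-W_{Z^-}f]\nonumber\\
&-\E[D_1|x=1]-\tfrac{1-q}{q}\E[D_0|x=0]. \label{eq:expand}
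\end{align}
In the first term, summation by parts moves the difference onto the law of the second smooth summand. This gains a factor $\lesssim_11/\sqrt\lambda$. By~\eqref{eq:point}, every term is therefore $\lesssim_1C/\lambda$, the last with an extra factor $q$. This proves the first claim, and it covers the changes in $q$ and $r'$.

Next we remove $\delta$. Apply~\eqref{eq:hel} to $W_z$ and $W_{z-\delta}$, with the functions $f$, $D_1$ and $D_0$, and average as before. Each term of~\eqref{eq:expand} changes by $\lesssim_1\sqrt{C\harm(\delta)}/\lambda$.

Finally, convolve the laws of the two remainders with the third smooth summand. By~\eqref{eq:close} the results differ by $\lesssim_11/\La_2$ in $\ell^1$. This factor multiplies the bounds above, which hold for each fixed value of that summand and the remainder.
\end{IEEEproof}

\section{Building the pools}\label{sec:enc}

\subsection{Labels and carriers}

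Take a forest with $n_0=4\lceil c\La_5\rceil$ roots and levels $0,\dots,L$, in which each inner node has $A$ children. It has $n_L=n_0A^L$ leaves. We choose $A$ and $L$ in Section~\ref{sec:scheme}. Each item independently receives a uniform leaf and a uniform \emph{block} in $\{1,\dots,B\}$, where $B=\lceil\La_1\rceil$. A node contains the items below it. A fixed partition of the roots into four equal sets divides the items into \emph{quarters}. A defective is \emph{lonely} if its root contains no other defective.

By Markov's and Chernoff's inequalities, the following hold with probability $1-o(1)$.
\begin{itemize}
\item At most $c/\sqrt{\La_5}$ defectives are not lonely, and no root contains more than $M=\lceil\La_0\rceil$ defectives.
\item The number of defectives in each block, each quarter and each intersection of the two is within $\La_0^2\sqrt c$ of its mean.
\item No leaf contains more than $\La_0^2(1+n/n_L)$ items.
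\end{itemize}
We fix such labels. For $c\le\La_4$, all defectives are then lonely.

A pool is built by giving each step a \emph{carrier}. An item joins at the first step that selects it.
\begin{itemize}
\item Steps $t<w'$, for some $w'$, are carried by levels in nondecreasing order, or else by the items themselves. Each node of the level (or each item) is selected independently with probability $(p_{t+1}-p_t)/(1-p_t)$. Selecting a node selects all its items.
\item Steps $t\ge w'$ must be fine and are carried by distinct blocks. Each item of the block is selected independently with probability $B(p_{t+1}-p_t)/(1-p_{w'})\le2Bp/\La_3$.
\end{itemize}
An item with a uniformly random block thus joins at step $t$ with probability $p_{t+1}-p_t$, as in the ideal test. In tests that use no level, we regard every defective as lonely.

The decoder will keep $c$ paths of equal length, starting at distinct roots. A root is \emph{sound} if it has no defective and no path, or exactly one defective and a path that follows this defective.

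\subsection{Theoretical evaluation}

\begin{lemma}\label{lem:real}
Let $c>\La_4$, let $j$ be lonely, and score a step $t$ that can select $j$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $\hat K=K$, or $t$ is coarse and $\hat K-K$ is an independent rounding error of size at most $\sigma/\La_3$.
\item[(b)] $t$ is coarse, and $\hat K$ counts how many of $c$ fixed paths joined before step $t$. Fewer than $c/\La_4$ roots are unsound, and the root of $j$ is sound.
\item[(c)] $t$ is fine, and $\delta=K-\hat K$ is a fixed function of the coarse selections under fewer than $c/\La_4$ roots, not including that of $j$. W.o.p.\ $\delta$ is harmless and $|\delta|\le\sigma/\La_3^{1/4}$.
\end{itemize}
Then the view of $j$ is regular, and
\begin{align}
\E G\ge\bigl((1-\eps-o(1))\,\iota_t-C/\La_1\bigr)/c. \label{eq:mean}
\end{align}
If a block carries step $t$, the right side may be multiplied by $B$.
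\end{lemma}

\begin{IEEEproof}
Realize the ideal test by giving the other defectives new random blocks and independent selections. Condition on its block counts, which w.o.p.\ are within $O(\La_0^2\sqrt c)$ of the real ones. Within each block, match as many ideal defectives as possible to real lonely defectives other than $j$, avoiding the exceptional roots in (b) and (c). Let $K^\circ$ and $R^\circ$ count the matched defectives that join before step $t$ and from step $t$ on.

This vector is smooth. To see this, split each block into thirds. Given which members of a third joined early, the number joining late is a sum of independent Bernoulli variables with variance $\gtrsim c(p-p_t)$, w.o.p. The same holds with early and late exchanged, with variance $\gtrsim cp_t$.

The unmatched defectives and exceptional paths number $\lesssim_1c/\sqrt{\La_4}$. Different roots contribute independently, each at most $M+1$, and each contribution is nonzero with probability $O(Mp)$. Leaving $\delta$ aside, $\Delta_K$ therefore has variance $\lesssim_1\sigma^2/\sqrt{\La_4}$. For coarse $t$ the same bound holds for $\Delta_R$, and $\lambda\ge\sigma^2/\La_3$. For fine $t$, $\Delta_R$ only counts late arrivals and has variance $\lesssim_1\lambda/\sqrt{\La_4}$.

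Apart from $\delta$ and rounding, the real and ideal means differ only through the block counts. (In (b) we use that there are exactly $c$ paths.) The differences are $\lesssim_1p\sqrt c/\La_3\le\sigma/\La_3$. For fine $t$, the difference for $\Delta_R$ is $\lesssim_1(p-p_t)\sqrt c\le\sqrt{\lambda/\La_3}$.

So an independent coupling satisfies~\eqref{eq:close}, also with $\delta$ and rounding included. Bernstein's inequality gives the ranges required for regularity. The values of $r'$ differ by $O(B/\La_3)$, and those of $q$ are equal or both $O(B/\La_3)$. Thus the two views are close. Now apply Lemmas~\ref{lem:ideal} and~\ref{lem:stable}, noting that $q\,\pr(j\text{ free})$ is $p_{t+1}-p_t\le\lambda/c$, or $B$ times this for a block.
\end{IEEEproof}

For $c\le\La_4$ the tests are ideal, so~\eqref{eq:mean} holds whenever $\hat K=K$.

\subsection{Starting the decoder}

At first the decoder has no estimate of $K$. We therefore \emph{freeze} the steps before $t$, using the same selections for a whole batch of tests. Then $K$ is a single number, and the decoder can try its possible values.

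\begin{lemma}\label{lem:start}
(i) If $\Cco\ge\eps C$, then with $o(c\La_0/C)$ tests the decoder finds $c$ roots such that, with probability $1-o(1)$, fewer than $c/(2\La_4)$ roots are unsound.

(ii) If $\Cfi\ge\eps C$, then with $o(c/C)$ tests it w.o.p.\ finds exactly the defectives in blocks $1,\dots,T+1$.
\end{lemma}

\begin{IEEEproof}
Both parts use one construction. For a lonely defective, let $\mu_F$ be the mean of $G$ given the frozen data $F$. Suppose that $\E\mu_F\ge\mu$ and that w.o.p.\ $\mu_F\le2^m\mu\le2/s$. Splitting the range into dyadic intervals, there is an $i\in\{0,\dots,m\}$ with
\begin{align*}
\pr(\mu_F\ge2^{i-1}\mu)\ge2^{-i}/(4m+4).
\end{align*}
For every $i\le m$ we use $\lceil2^i(4m+4)\eta\rceil$ independent batches of $\lceil4\eta/(s2^i\mu)\rceil$ tests. This makes $O((m+1)^2\eta^2/(s\mu))$ tests in total. We accept a candidate if $S\ge\eta$ for some batch and some trial value of $K$. By~\eqref{eq:guilty}, our defective is missed with probability at most $2\exp(-\eta)$.

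(i) Choose a coarse $t$ with $\iota_t\ge\eps C/w$, and let level $0$ carry all steps. For $t\ge1$, try the values within $\La_0^4\sigma$ of $cp_t$ on a uniformly shifted grid. Its spacing is $\lceil\sigma/\La_3\rceil$, or $1$ if $c\le\La_4$, and its shift is part of $F$. The error in rounding $K$ down to this grid is independent of the selections. By~\eqref{eq:mean} we may take $\mu=\eps C/(2cw)$.

Since $G\le g$, Gibbs' inequality gives $\mu_F\le I(x;Y|F)$ for each fixed $F$. For $c\le\La_4$ this is w.o.p.\ $\lesssim\sigma C$, by~\eqref{eq:IH} and Lemma~\ref{lem:bulk}. For $c>\La_4$, w.o.p.\ at least $c/4$ lonely defectives are free, so $I(x;Y|F)\le4I(Z;Y|F)/c$. Here $Z$ has point masses $\lesssim_31/\sigma$. In both cases $\mu_F\lesssim_4C/c$, so $m=O(\La_0^{0.04})$.

With $\eta=\La_0^{1/5}$ we use $O(c\La_0^{0.7}/C)$ tests. There are $\lesssim_41$ batches and trial values. By~\eqref{eq:inn} and Markov's inequality, with probability $1-o(1)$ only $O(c/\sqrt{\La_5})$ roots are misclassified. Adding or deleting roots arbitrarily to obtain exactly $c$ preserves this bound.

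(ii) Choose a fine $t$ with $\iota_t\ge\eps C/(T+1)$. Let the items carry the frozen steps, let the target block carry step $t$, and let other blocks carry the rest. We may take $\mu\gtrsim BC/c$, and $G\le1/s$ gives $m=O(\La_0)$. Try all $c+1$ values of $K$, with $\eta=\La_0^2$. All error probabilities are negligible, and the $T+1$ blocks need $\lesssim c/(BC)$ tests.
\end{IEEEproof}

\section{Correcting the errors that matter}\label{sec:corr}

In this section $\Cfi\ge\eps C$. In particular $c>\La_4$ and $\sigma^2=cp\ge\La_3/\La_1$. We assume that the decoder knows the $c_1$ defectives of block $1$.

\subsection{Sweeping the tally}

Let $\pi_0=(1+o(1))p$. A \emph{sweep} around $\pi_0$ draws $\pi$ uniformly within $B\La_0^8\sigma/c=o(p)$ of $\pi_0$, and adds each item of block $1$ to the pool with probability $\pi$. The decoder knows the resulting contribution $O$ to the tally.

Suppose that the rest of the pool has a fixed tally within $\La_0^7\sigma$ of $cp-c\pi_0/B$. By~\eqref{eq:beta}, up to a negligible term,
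\begin{align}
\pr(Z=z)=\kappa:=\frac{c}{2(c_1+1)B\La_0^8\sigma}\qquad(z\in J_7). \label{eq:flat}
\end{align}
This does not depend on $z$ or on the rest of the pool, and $\kappa\gtrsim1/\sigma$.

\subsection{Errors are detectable or harmless}

\begin{lemma}\label{lem:corr}
There is a $d\in\{0,2,3,\dots,M\}$, computable from the channel and the parameters, with the following properties.

(i) Every multiple of $d$ of size at most $\sigma/\La_3^{1/4}$ is harmless.

(ii) Take as \emph{units} the nodes of one level, or the items of one block other than block $1$. Let $m_v$ be the number of defectives in unit $v$. Let $\hat m$ be an estimate with values in $\{0,\dots,M\}$ and at most $c/\sqrt{\La_3}$ wrong entries. With $\lesssim_2c/(\La_3^{1/4}C)$ tests chosen independently of $\hat m$, the decoder w.o.p.\ reaches $\hat m\equiv m\pmod d$ without changing any correct entry.
\end{lemma}

Congruence modulo $0$ means equality.

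\begin{IEEEproof}
\emph{Choice of $d$.} Let $\cE$ be a symmetric set of nonzero integers in $[-M,M]$. For an intensity $\nu$, let $\xi=\sum_{e\in\cE}eP_e$ with independent Poisson variables $P_e$ of mean $\nu$. Put $W^\nu_z=\E W_{z+\xi}$ and $\bar\nu=\max(1,\nu)$. We use the intensities $2^i/\La_2$, $i\ge0$, up to the first value $\nu^*\ge\sigma^2/\sqrt{\La_3}$. Call $e\in\cE$ \emph{visible} if for one of them
\begin{align}
\avg_{z\in J_6}H^2(W^\nu_z,W^\nu_{z+e})\ge C/(\La_2\bar\nu). \label{eq:visible}
\end{align}
Start with all nonzero integers in $[-M,M]$. While the current set has a visible $e$, remove $\pm e$. Let $d$ be the greatest common divisor of the final set, or $0$ if it is empty.

\emph{Proof of (i).} Let $\cE$ be the final set, assumed nonempty. If $\delta$ is a sum of $k\le\sigma/M$ of its elements, the triangle inequality gives
\begin{align}
\avg_{z\in J_5}H^2(W^\nu_z,W^\nu_{z+\delta})\lesssim k^2C/(\La_2\bar\nu). \label{eq:walk}
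\end{align}
After cancelling opposite terms, $\xi$ is w.o.p.\ such a sum, with $\E k^2\le2M^2\nu$. Since $W^{2\nu}_z=\E W^\nu_{z+\xi}$, convexity shows that the mean of $H^2(W^\nu_z,W^{2\nu}_z)$ over $J_5$ is $\lesssim C/\La_2$. The same bound holds between $W$ and the smallest intensity, where $\pr(\xi\ne0)\le2M/\La_2$. There are $O(\La_0)$ intensities, so
\begin{align}
\avg_{z\in J_5}H^2(W_z,W^{\nu^*}_z)\lesssim C/\La_2. \label{eq:smoothW}
\end{align}
Write $d$ as a sum of elements of $\cE$. Order the terms so that all partial sums lie in $[-M,M]$, and delete loops. At most $2M$ terms remain. So~\eqref{eq:walk} at $\nu^*$ and~\eqref{eq:smoothW} give $\harm(id)\lesssim C/\La_2$ for $|i|\le\sqrt{\nu^*}$, which proves (i).

In~\eqref{eq:tail} at $u=p_w$ we have $|Z-Z'|\le\sigma/\La_3^{1/4}$ w.o.p. If $d$ were $1$, then (i) and~\eqref{eq:upper} would give $\Cfi=o(C)$. Hence $d\ne1$.

\emph{Proof of (ii).} We leave block $1$ out of all units and adjust for its known defectives. The decoder keeps a list of possible values for each unit, initially $\{0,\dots,M\}$. We use one round of new tests for each removal above. The invariant is that each list contains $m_v$, and that its other values differ from $m_v$ by elements of the current $\cE$. An entry $\hat m_v$ is replaced, by any value on its list, only when it is rejected. It suffices to describe a round that rejects the values $m_v\pm e$ and keeps $m_v$, for $e$ and $\nu$ as in~\eqref{eq:visible}.

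Treat the four quarters separately. In each test, select each unit of the quarter with probability $q=\nu\La_3^{1/4}/c=o(p)$, and write $x$ for the selection vector. Add a sweep around $p$. Also add a frozen random set of items from outside the quarter and block $1$, with bias chosen so that the expected total tally is $cp$. This is possible since $p\le1/2$. Let $\tau$ be the tally of the frozen set.

To examine a value for unit $v$, let $m'$ be $\hat m$ with this value in position $v$. For each integer $\zeta$ within $\La_0^3\sigma$ of $cp-cp/B-q\sum_u\hat m_u$, the decoder computes
\begin{align*}
z&=\zeta+O+\langle x,m'\rangle-\xi,\\
\Theta&=(x_v-q)\,\mathbf 1[z\in J_6]\,\psi(z,Y).
\end{align*}
It samples $\xi$ itself, independently for each test. Here
\begin{align*}
\psi(z,\cdot)=(W^\nu_{z+e}-W^\nu_z)/(W^\nu_{z+e}+W^\nu_z),
\end{align*}
replaced by $0$ where it is undefined or its size exceeds $\La_0^2/\sqrt{\bar\nu}$. This cut-off has negligible effect, since $W^\nu_{z+e}/W^\nu_z$ is the posterior mean of $P_e/\nu$. Therefore, up to negligible terms,
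\begin{align*}
\Delta:=\avg_{J_6}(W^\nu_{z+e}-W^\nu_z)\psi\ge\frac{C}{\La_2\bar\nu},\qquad\avg_{J_6}W^\nu_z\psi^2\le\Delta.
\end{align*}

The true tally is $Z=z+\xi+N+(m_v-m_v')x_v$, where
\begin{align*}
N=\tau-\zeta+\textstyle\sum_{u\ne v}(m_u-\hat m_u)x_u
\end{align*}
is $O(\La_0^3\sigma)$ w.o.p. By~\eqref{eq:flat}, given typical $\tau$, $x$ and $\xi$, each $z\in J_6$ has probability $\kappa$. If $m'_v=m_v$, then $x_v$ does not enter $Z-z$. So $\E\Theta$ is negligible for every $\zeta$, whatever the other errors are.

Now let $m_v-m'_v=e$. Let $N_{e'}$ count the selected units $u\ne v$ with error $e'$. Its variance is at most $qc/\sqrt{\La_3}=\nu/\La_3^{1/4}$. For one of the values $\zeta$ we have
\begin{align*}
N=\textstyle\sum_{e'\in\cE}e'\,(N_{e'}-\operatorname{median}N_{e'}),
\end{align*}
with integer medians. For this $\zeta$,
\begin{align*}
\E\Theta=q(1-q)\kappa|J_6|\,\avg_{J_6}\E(W^\nu_{z+N+e}-W^\nu_{z+N})\psi.
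\end{align*}
The last average differs from $\Delta$ by $\avg_z\sum_i\beta(i)W_{z+i}\psi$. Here $\beta$ is the convolution of the law of $\xi$, the difference of the unit masses at $e$ and $0$, and the law of $N$ minus the unit mass at $0$.

Split each $P_e$ into two independent halves. This shows that second differences of the law of $\xi$, along any two elements of $\cE$, have $\ell^1$ norm $O(1/\bar\nu)$. Hence $\|\beta\|_1\lesssim\La_3^{-1/8}/\sqrt{\bar\nu}$. As $\beta$ has total mass zero, we may subtract $W^\nu_z\psi$ from each term. By~\eqref{eq:hel} and Lemma~\ref{lem:bulk}, the difference is
\begin{align*}
\lesssim\frac{\La_3^{-1/8}}{\sqrt{\bar\nu}}\Bigl(\sqrt{C\Delta}+\frac C{\sqrt{\bar\nu}}\Bigr),
\end{align*}
which is $o(\Delta)$. Thus $\E\Theta\sim q\kappa|J_6|\Delta$. If instead $m_v-m'_v=-e$, lowering $\zeta$ by $e$ gives the same mean with the opposite sign.

For every $\zeta$, \eqref{eq:hel} gives $\E\Theta^2\lesssim q(\Delta+C/\bar\nu)\lesssim_2q\Delta$, and $|\Theta|\le1$. Reject a value if for some $\zeta$ the empirical mean of $\Theta$ has size above $q\kappa|J_6|\Delta/2$. By Bernstein's inequality, $\lesssim_21/(q\Delta)\lesssim_2c/(\La_3^{1/4}C)$ tests make all required decisions correct w.o.p. There are at most $M$ rounds.
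\end{IEEEproof}

\section{Achieving the joint capacity}\label{sec:scheme}

\subsection{Designing the scheme}

Put $C_1=\Cco$ if $\Cco\ge\eps C$, and $C_1=0$ otherwise. Define $C_2$ from $\Cfi$ in the same way. We use $\ell_0=\lceil(1+8\eps)c\ln(n/c)/C\rceil$ \emph{main tests}. With $D=\ell_0/c$, \eqref{eq:sum} gives $C_1+C_2\ge(1-3\eps)C$, and hence
\begin{align}
(1-3\eps)D(C_1+C_2)\ge(1+\eps)\ln(n/c). \label{eq:budget}
\end{align}

\emph{Coarse steps, $C_1>0$.} Let $L=\lceil w/\eps\rceil$ and $A=\lceil\exp((1-3\eps)DC_1/L)\rceil$. Each main test draws $o$ uniformly from $\{2-w,\dots,L\}$. Coarse step $t$ is carried by level $o+t$, truncated to $[0,L]$.

\emph{Coarse steps, $C_1=0$.} Let $L=0$. Draw $\lceil\La_2\rceil$ frozen sets, each containing every item outside block $1$ with probability $p_w$. In place of the coarse steps, each main test takes one of these sets at random, and adds every item of block $1$ with probability $p_w$.

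\emph{Fine steps.} Each main test draws $o'$ uniformly modulo $B$. Fine step $t$ is carried by block $o'+t$ modulo $B$.

We add the independent auxiliary tests of the applicable parts of Lemma~\ref{lem:start}. If $C_2>0$, we add those of Lemma~\ref{lem:corr} for each level and each block after the first. If $C_1=0$, we add the calibration tests of Section~\ref{sec:frozen}. The auxiliary tests number $o(\ell_0)$, and all pools are chosen in advance.

\subsection{Reusing the tests}

The decoder goes through the levels and then through the blocks. At level $l$ it scores step $l-o$ of each main test, if this is a scored coarse step. At block $b$ it scores the fine step $t\le T$ carried by $b$, if any. Its estimates depend on the same outcomes that it scores again. The next lemma deals with this dependence.

\begin{lemma}\label{lem:reuse}
Let $c>\La_4$, and fix a level or block and a lonely defective $j$ in it. Consider a fixed family of at most $\exp(\La_0^{O(1)}c/\La_4)$ rules for computing $\hat K$. Suppose that each satisfies (b) or (c) of Lemma~\ref{lem:real} for $j$ and has $\sum\E G\ge S^*$.

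Let the decoder choose its rule using the outcomes, the auxiliary tests, the tests not scored at this stage, and the selections preceding the scored steps. Then the probability that its rule is in the family and that $j$ has $S<\eta$ is at most $\exp(-s(S^*-1-\eta))$, up to a negligible term.
\end{lemma}

\begin{IEEEproof}
In each scored test, call the free lonely defectives in the block of $j$ the \emph{peers}. Let $\pi$ be the fraction of them selected at the scored step. Let $\cF$ consist of all data allowed in the statement and all fractions $\pi$.

Permuting the remaining selections of the peers preserves their law and the tally. So given $\cF$, the selections of $j$ in the tests where it is free are independent, with probabilities $\pi$. The chosen rule is determined by $\cF$. Thus~\eqref{eq:guilty} holds conditionally, with $\Gamma=\E[G|\cF]$ in place of $\E G$.

Now fix any rule of the family. W.o.p.\ each scored test has at least $c/(4B)$ peers and $|\pi-q|\lesssim_1\sqrt\lambda/c$. This event does not depend on the rule. On it, the expansion of $G$ before~\eqref{eq:expand} gives
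\begin{align*}
|\Gamma|\lesssim_1(\sqrt\lambda|f|+\lambda f^2)/c\lesssim_1\sqrt\lambda|f|/c\lesssim_11/c.
\end{align*}
Truncate each $\Gamma$ to this event for its own test. By Lemma~\ref{lem:stable}, $\E\Gamma^2\lesssim_1C/c^2$. The $\ell_0\lesssim c/C$ terms are independent. Bernstein's inequality gives $\sum\Gamma\ge S^*-1$ except with probability $\exp(-c/\La_1^{O(1)})$. The union bound over the family is still negligible.
\end{IEEEproof}

\subsection{Decoding the levels}

Suppose $C_1>0$. Start $c$ paths at the roots given by Lemma~\ref{lem:start}(i). At each level $l=1,\dots,L$, compute $\hat K$ from the current paths, and extend each path by its child of highest score.

Suppose that fewer than $c/\La_4$ roots are unsound so far. Such a system of paths is specified by its paths at the unsound roots, so there are at most $\exp(\La_0^{O(1)}c/\La_4)$ of them. Each scored coarse step occurs with probability $1/(L+w-1)$. By~\eqref{eq:mean}, a defective under a sound root has
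\begin{align*}
\textstyle\sum\E G\ge S^*=(1-2\eps)DC_1/L.
\end{align*}
Note that $S^*-\ln A\ge\La_0^{0.9}$. Take $\eta$ halfway between $\ln A$ and $S^*$. Lemma~\ref{lem:reuse} applies to the correct child. Its siblings contain no defectives, so~\eqref{eq:inn} applies to them. The root therefore becomes unsound with probability at most $\exp(-\sqrt{\La_0})$. For $c\le\La_4$ there are no earlier errors, so we use the true $K$ and~\eqref{eq:guilty} in place of Lemma~\ref{lem:reuse}.

Stop counting failures once $c/\La_4$ roots are unsound. The expected number counted is at most $cL\exp(-\sqrt{\La_0})=o(c/\La_4)$. So with probability $1-o(1)$, fewer than $c/\La_4$ roots are unsound at level $L$.

If $C_2=0$, output one item from each nonempty leaf reached. By~\eqref{eq:budget}, $n_L\ge n(n/c)^\eps$, so the expected number of defectives sharing a leaf with another item is at most $c(n/c)^{-\eps}$. Recovery is almost exact, and it is exact if $c\le\La_4$.

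\subsection{Decoding the blocks}\label{sec:blocks}

Suppose $C_1,C_2>0$. Blocks $1,\dots,T+1$ are known by Lemma~\ref{lem:start}(ii). Apply Lemma~\ref{lem:corr} to each level, starting from the indicator vector of the paths. All remaining errors lie under unsound roots and are multiples of $d$.

In a main test, estimate the coarse tally by summing $\hat m_v$ over the nodes $v$ that join at the coarse steps. Then add the multiple of $d$ nearest to
\begin{align*}
\textstyle\sum_{t<w}(p_{t+1}-p_t)\bigl(c-\sum_v\hat m_v\bigr),
\end{align*}
where $v$ runs over the level carrying step $t$. For fixed $\hat m$, the error $\delta$ of this estimate is a multiple of $d$ with $|\E\delta|\le M$. The unsound roots contribute independently to $\delta$. Each contribution is $\lesssim1$ and is nonzero with probability $\lesssim p$. So w.o.p.\ $|\delta|\lesssim\sigma/\sqrt{\La_4}+1$, which is below $\sigma/\La_3^{1/4}$. By Lemma~\ref{lem:corr}(i), condition (c) of Lemma~\ref{lem:real} holds. There are again at most $\exp(\La_0^{O(1)}c/\La_4)$ possible rules.

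Decode blocks $b=T+2,\dots,B$ in order. The fine steps preceding the one carried by $b$ belong to blocks already decoded. Assuming inductively that these are exact, the decoder adds their true contribution to $\hat K$. The candidates are the items of block $b$ in the $c$ leaves reached. Accept those with $S\ge(1-3\eps)DC_2$.

There are $\lesssim c(1+n/n_L)$ candidates. By~\eqref{eq:inn} and~\eqref{eq:budget}, the expected number of innocent ones accepted is $cn^{-\Omega(1)}$. Each fine step is carried by $b$ with probability $1/B$, which cancels the factor $B$ in Lemma~\ref{lem:real}. So a defective under a sound root has
\begin{align}
\textstyle\sum\E G\ge(1-2\eps)DC_2, \label{eq:fine}
\end{align}
and by Lemma~\ref{lem:reuse} it is missed with probability at most $\exp(-\sqrt{\La_0})$. At most $Mc/\La_4$ defectives lie under unsound roots. With probability $1-o(1)$, no block has more than $c/\sqrt{\La_3}$ errors.

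Lemma~\ref{lem:corr}, applied to all items of block $b$, now gives their indicators modulo $d$. Since $d\ne1$, this identifies the defectives of the block and completes the induction. Recovery is exact.

\subsection{Channels with little coarse information}\label{sec:frozen}

It remains to treat $C_1=0$, in which case $C_2>0$. We decode the blocks as above, with all their items as candidates. We only need estimates for the tallies of the frozen sets.

Let $F$ be the set of defectives in a frozen set. Then $\tau=|F|$ has the known law $\Bin(c-c_1,p_w)$. We test the frozen set $\lceil\La_2/C\rceil$ times together with a sweep around $p_w+B(p-p_w)$. The decoder samples $\hat\tau$ from the posterior law of $\tau$ given the values $(O,Y)$. Thus $\hat\tau$ has the same law as $\tau$.

The probability of any pair $(\tau,\hat\tau)$ is at most the Bhattacharyya coefficient between the two corresponding laws of the data. If $\tau$ is typical and $\tau-\hat\tau$ is not harmless, then by~\eqref{eq:flat} each test has squared Hellinger distance $\gtrsim C/\sqrt{\La_2}$. The coefficient is then negligible. So w.o.p.\ $\delta=\tau-\hat\tau$ is harmless, and $|\delta|\le\La_0^2\sigma$.

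For the analysis, form $\hat F$ by adding or removing $|\delta|$ uniformly random defectives outside block $1$, so that $|\hat F|=\hat\tau$. Then $\hat F$ has the same law as $F$. Fix a defective $j$ outside block $1$, a fine step carried by its block, and typical $F,\hat F$. We compare the real test with one built on $\hat F$ and decoded with the true $K$.

If $j\notin F\cup\hat F$, both views are regular, with a common smooth part. This part comes from block $1$ and from the fine selections of the defectives outside $F\cup\hat F$. Its smoothness follows as in Lemma~\ref{lem:real}, since block $1$ alone gives the first coordinate variance of order $\sigma^2/B$. The remainders differ only by the fine selections in $F\triangle\hat F$. These change $\Delta_K$ by $\lesssim_1\sigma/\La_3$ and $\Delta_R$ by $\lesssim_1\sigma(p-p_t)\le\sqrt{\lambda/\La_3}$ in expectation. So the views are close.

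If $j\in F\cap\hat F$, both scores vanish. The event $j\in F\triangle\hat F$ has probability $\lesssim1/\sqrt c$. By Lemma~\ref{lem:stable}, the means of $G$ given typical $F,\hat F$ are always of size $\lesssim_1C/c$.

Averaged over $\hat F$, the comparison test falls under Lemma~\ref{lem:real}(a). So the average of the real mean satisfies the bound of that lemma, up to $o(C/(c\La_1))$. By Hoeffding's inequality the same holds w.o.p.\ for its empirical average over our $\lceil\La_2\rceil$ frozen sets.

Thus~\eqref{eq:fine} holds given the frozen sets and their estimated tallies. Under this condition the main tests are independent, and we use~\eqref{eq:guilty} in place of Lemma~\ref{lem:reuse}. The rest of Section~\ref{sec:blocks} is unchanged, and recovery is exact.

\subsection{Asymptotic code lengths}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
In every case we obtained almost exact recovery with $\ell_0+o(\ell_0)\le(1+9\eps)c\ln(n/c)/C$ tests. The forest has at most $n^3$ nodes, and $\ell=n^{O(1)}$. The decoder evaluates polynomially many sums over tests, tallies and outputs, with Poisson sums truncated at negligible error. So its running time is polynomial, with an exponent depending only on $a$.

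Recovery was exact if $c\le\La_4$ or $C_2>0$. Suppose that $c>\La_4$ and $C\ge\La_0^{1/30}$. Either $\sigma^2\le\La_3$, or $c(p-p_w)\ge\sigma^2/(2\La_3)$. In both cases, the entropy of the binomial law and~\eqref{eq:upper} give
\begin{align*}
\Cco\le H(Z)-H(Z|K(p_w))=O(\ln\La_3)=o(C).
\end{align*}
Hence $C_2>0$, and recovery is exact.
\end{IEEEproof}

\section{Discussion}

\subsection{Simple and joint decoding}

For known channels, the gap between the two kinds of decoders in~\cite{laa} can be closed by changing the encoder. All main tests are decoded with the single-candidate score~\eqref{eq:g}, and no tuple is ever scored. The additional information comes from scoring each test repeatedly as more of its tally becomes known.

\subsection{Group testing models}

Theorem~\ref{thm:main} covers thresholds that grow with $c$, additive and dilution noise, non-monotone responses and non-binary outcomes. For example, if $Y=Z$ and $c\to\infty$, then $C\sim\frac12\ln c$ and one of the two conditions for exact recovery holds. So $(2+o(1))c\ln(n/c)/\ln c$ tests suffice for exact recovery in polynomial time, for all such $c\le n^\alpha$.

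Some restriction on exact recovery is necessary. In the classical model it is impossible at this length when $c=n^\alpha$ with $\alpha>\ln2/(1+\ln2)$~\cite{optimal}.

\section{Open problems}

\subsection{Practical parameters}

The result is asymptotic, and the scales $\La_k$ separate only for enormous $n$. It would be useful to have a version for moderate sizes. One would also like to find, for each channel, the full range of $c$ in which fast exact recovery is possible at capacity.

\subsection{Uninformed decoding}

Our scheme needs a known memoryless channel, so it makes no claim about adversarial pirates. We do not know whether a polynomial-time decoder can reach the same length for all binary channels and all $c\le n^\alpha$ when only the optimal bias is given.

\end{document}
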